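\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}

\title{\bf $\mathcal L_2$ Observers for Nonlinear Systems with Unknown Inputs:
Which Errors Can Be Made Small, and at What Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

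\begin{document}
\maketitle

\begin{abstract}
We study the $\mathcal L_2$ observer of Corless and Chakrabarty for plants with
unknown inputs and incrementally quadratic nonlinearities. The multipliers are
subject to sign and rank conditions which admit Lipschitz and monotone
nonlinearities. We show that whenever their matrix inequality certifies a positive
performance level, the observer can be retuned so that this level is kept, while the
distance from the error to a certain subspace has $\mathcal L_2$ gain $O(\eps)$,
for any small $\eps>0$. The subspace is produced by a finite number $d$ of linear
matrix inequalities. It is exact for the given multipliers and decay rate: their
inequality certifies arbitrarily small gain for an output if and only if the output
vanishes on the subspace. The coefficient of the initial error is
$O(\eps^{1-2^{d-1}})$, and for every $d\ge2$ there is a plant on which no causal
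estimator improves this exponent. Finally, we consider classes of block Lipschitz
nonlinearities of the state in which at most two blocks have a prescribed Lipschitz
bound. Their inequality is feasible throughout such a class, for all levels and
decay rates, if and only if the output of each plant in the class determines its
state on every time interval.
\end{abstract}

\section{Introduction}

Faults, disturbances and attacks enter a plant as inputs which cannot be measured,
and an observer has to work in spite of them. For nonlinear plants, a common
approach is to describe the nonlinearity by incremental quadratic constraints and
to obtain the observer from a linear matrix inequality (LMI); see
\cite{AK,AC,CCBZR,XAC}. Corless and Chakrabarty \cite{CC} allowed the unknown input
to be unbounded by appending a model of it to the plant. Their main theorem gives a
matrix inequality under which the estimation error has finite $\mathcal L_2$ gain.
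Later sufficient conditions treat fault estimation \cite{GMMW} and functional
filtering for descriptor systems \cite{ST}.

These conditions do not tell the designer which parts of the error can be made
small. For linear plants, that question is answered by almost conditionally
invariant subspaces \cite{Wil}. For nonlinear plants, Theorem~2 of \cite{CC} gives
arbitrarily small gain under a matching condition of the type used in \cite{CT},
but this condition fails even for the example in \cite{CC}. High-gain observers
\cite{GHO,HF,HBB} and the LMI feasibility results in \cite{Are} rely on particular
structural forms. The recent designs in \cite{Ann,QB} supplement the measurement
with virtual outputs, which are reconstructed in finite time by auxiliary observers.

In this paper we strengthen the main theorem of \cite{CC} and keep the form and
order of its observer. Under sign and rank conditions on the multipliers, we replace
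the estimate $\|He\|_2^2\le c|e_0|^2+\gamma^2\|v\|_2^2$ by
\[
\|He\|_2^2+\eps^{-2}\|\dist(e,\cV)\|_2^2\le c\,\eps^{-2^d}|e_0|^2+\gamma^2\|v\|_2^2 ,
\]
with the same $\gamma>0$ and any $\eps\in(0,1]$ (Theorem~\ref{thm:main}). Here $e$
is the error, $v$ is the unknown input, and $\cV$ is a subspace computed from $d$
LMIs that do not contain $\eps$. With the same multipliers and decay rate, the
inequality of \cite{CC} cannot certify a smaller subspace. The matching condition
falls under the case $d=1$, $\cV=\{0\}$. We then prove two converse results which
apply to all causal estimators. The exponent $2^d$ is optimal in the worst case
(Theorem~\ref{thm:sharp}). For the Lipschitz classes of Section~\ref{sec:lip}, the
observer achieves arbitrary accuracy and speed throughout the class whenever
estimators of any kind do (Theorem~\ref{thm:lip}).

Several of our tools are known. The subspace $\cV$ is obtained by facial reduction
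\cite{BW}, which Waki and Sebe \cite{WS} applied to linear $\mathcal H_\infty$
control. The doubling of the exponent at each step is the mechanism of Sturm's error
bound \cite{Stu}, and our lower bound builds the repeated square roots of his example
into a plant. Lemma~\ref{lem:gain} is a nonstrict version of the elimination
argument in \cite{GA,IS}. The number two in Section~\ref{sec:lip} comes from a
theorem of Dines \cite{Din}.

\section{Problem statement}

We write $|\cdot|$ for the Euclidean norm, $X^+$ for the pseudoinverse, and
$X[a]=a^\top Xa$. Symmetric matrices are identified with their quadratic forms.
For a signal $s$, the symbol $\|s\|_2$ is its $\mathcal L_2$ norm on $[t_0,t]$,
where $t$ is any time up to which the trajectory is defined. The letter $c$ denotes
positive constants which may change from line to line.

\subsection{Systems under consideration}

We work with the augmented plant of \cite{CC}:
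\begin{equation}\label{eq:plant}
\begin{aligned}
\dot\xi&=A\xi+B_f f(t,y,q)+g_\xi(t,y)+Bv,\\
q&=C_q\xi+D_{qf}f(t,y,q)+g_q(t,y)+D_qv,\\
y&=C\xi+D_ff(t,y,q)+g_y(t,y)+Dv.
\end{aligned}
\end{equation}
The state $\xi\in\R^n$ consists of the physical state and the state of an input
model. For instance, an unbounded input $w$ is included in $\xi$ by setting
$\dot w=v$. The output $y$ is measured and $v$ is unknown. The functions
$f,g_\xi,g_q,g_y$ are known and continuous. Along a trajectory, $\xi$ is locally
absolutely continuous, $v$ is locally square integrable, $q$ and $y$ are
measurable, and \eqref{eq:plant} holds almost everywhere.

\begin{definition}[\cite{AC}]
A symmetric matrix
$M=\left[\begin{smallmatrix}M_{11}&M_{12}\\M_{12}^\top&M_{22}\end{smallmatrix}\right]$
is an {\sf incremental multiplier matrix} for $f$ if
\begin{equation}\label{eq:iqc}
M[\,q-q',\ f(t,y,q)-f(t,y,q')\,]\ge0\qquad\text{for all }t,y,q,q'.
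\end{equation}
\end{definition}

We call $M$ {\sf regular} if $\ker M_{12}\cap\ker M_{22}=\{0\}$. Multipliers are
drawn from a family with the following property.

\begin{condition}\label{cond}
The matrix $M(T)$ depends linearly on a symmetric $m\times m$ matrix $T$. For each
$T\succeq0$ it is an incremental multiplier matrix for $f$, with $M_{11}(T)\succeq0$
and $M_{22}(T)\preceq0$.
\end{condition}

A pair $\Lambda=(P,T)$ of symmetric matrices of orders $n$ and $m$ is {\sf positive}
if $P\succ0$, $T\succ0$ and $M(T)$ is regular. The Lipschitz multiplier
$\ell^2|q|^2-|p|^2$ and the monotone multiplier $2q^\top p$ are regular and have the
required signs. So do their block diagonal combinations with positive weights
$T_{jj}$. A single multiplier $M$ is covered by $m=1$ and $M(T)=TM$.

\subsection{Estimation objective}

A {\sf causal estimator} assigns a signal $\hat\xi$ to each initial time $t_0$,
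initial estimate $\hat\xi(t_0)$ and output $y$, in such a way that $\hat\xi$ on
$[t_0,t]$ depends only on $y$ on $[t_0,t]$. Let $e=\hat\xi-\xi$ and $e_0=e(t_0)$.
The output $He$ has {\sf level} $\gamma$ if
$\|He\|_2\le\beta|e_0|+\gamma\|v\|_2$ for some $\beta$ which is independent of $t_0$
and of the trajectory. We ask which outputs can be given an arbitrarily small level,
and how large $\beta$ must then be.

\section{Proposed observers}

We use the observer
\begin{equation}\label{eq:obs}
\begin{aligned}
\dot{\hat\xi}&=A\hat\xi+B_f f(t,y,\hat q)+g_\xi(t,y)+L_1(\hat y-y),\\
\hat q&=C_q\hat\xi+D_{qf}f(t,y,\hat q)+g_q(t,y)+L_2(\hat y-y),\\
\hat y&=C\hat\xi+D_ff(t,y,\hat q)+g_y(t,y)
\end{aligned}
\end{equation}
of \cite{CC}, with a new choice of gains. For a vector $\zeta=(e,p,v)$, put
\begin{align*}
E\zeta&=e, & F\zeta&=Ae+B_fp+Bv,\\
Q\zeta&=C_qe+D_{qf}p+D_qv, & Y\zeta&=Ce+D_fp+Dv .
\end{align*}
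After normalization, the hypothesis of \cite[Theorem~1]{CC} is that
\begin{equation}\label{eq:CC}
2e^\top P(F+L_1Y)\zeta+2\alpha P[e]+M[(Q+L_2Y)\zeta,\,p]+|He|^2\le\gamma^2|v|^2
\quad\text{for all }\zeta,
\end{equation}
where $P\succ0$, the rate $\alpha$ is positive, and $M$ is an incremental multiplier
matrix.\footnote{We include the term $L_2D_f$, which appears in the proof in
\cite{CC} but is omitted from the statement.} Along a solution of
\eqref{eq:plant} and \eqref{eq:obs}, the vector
$\zeta=(e,\,f(t,y,\hat q)-f(t,y,q),\,-v)$ satisfies $\dot e=(F+L_1Y)\zeta$ and
$\hat q-q=(Q+L_2Y)\zeta$. Thus \eqref{eq:iqc} and \eqref{eq:CC} give
\begin{equation}\label{eq:diss}
\tfrac{d}{dt}P[e]+2\alpha P[e]+|He|^2\le\gamma^2|v|^2 ,
\end{equation}
and integration gives
\begin{equation}\label{eq:int}
\|He\|_2^2\le P[e_0]+\gamma^2\|v\|_2^2,\qquad
P[e(t)]\le \exp(-2\alpha(t-t_0))P[e_0]+\gamma^2\|v\|_2^2 .
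\end{equation}

Let $\cK=\ker Y$. To any pair $\Lambda=(P,T)$ we attach the quadratic form
\[
S_\Lambda[\zeta]=-2e^\top PF\zeta-2\alpha P[e]-M(T)[Q\zeta,p].
\]
When $M=M(T)$, the restriction of \eqref{eq:CC} to $\cK$ is
\begin{equation}\label{eq:K}
S_\Lambda[\zeta]+\gamma^2|v|^2\ge|He|^2\qquad\text{for all }\zeta\in\cK .
\end{equation}
This is an LMI in $(P,T,\gamma^2)$, and it contains neither gain.

If $f$ is not Lipschitz, \eqref{eq:K} may be forced to hold with equality in some
directions. We first set these directions aside. Fix $\alpha>0$. A positive pair
$\Lambda_0$ is a {\sf base pair} if, for some $\mu>0$,
\begin{equation}\label{eq:base}
\bar S[\zeta]:=S_{\Lambda_0}[\zeta]+\mu|v|^2\ge|e|^2+|v|^2\qquad\text{on }\cK .
\end{equation}
If a positive pair satisfies \eqref{eq:K} at a rate larger than $\alpha$, then a
multiple of it is a base pair. Choose a base pair for which
$\cN=\{\zeta\in\cK:\bar S[\zeta]=0\}$ has least dimension. Both $e$ and $v$ vanish
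on $\cN$. When $D_{qf}=0$, every base pair gives
$\cN=\{(0,p,0):D_fp=0,\ M_{22}(I)p=0\}$.

Let $\cP$ be the linear space of all pairs $\Lambda$, of any sign, such that
$\zeta_0^\top S_\Lambda\zeta=0$ for $\zeta_0\in\cN$ and $\zeta\in\cK$. Put
$\cK_0=\cK\cap\cN^\perp$ and $\cW_0=\cK_0\times\R^n\times\R^m$. For
$\Lambda\in\cP$, let $\Phi_\Lambda$ be the form $\diag(S_\Lambda,P,T)$ on $\cW_0$.

\begin{definition}\label{def:chain}
Pairs $\Lambda_1,\dots,\Lambda_d\in\cP$, $d\ge1$, form a {\sf chain} if each
$\Phi_{\Lambda_k}$ is nonnegative on $\cW_{k-1}$, where
\[
\cW_k=\{w\in\cW_{k-1}:\Phi_{\Lambda_k}[w]=0\}.
\]
Each $\cW_k$ is a product of three subspaces, and we denote the first by $\cK_k$.
The {\sf residual subspace} of the chain is $\cV=E\cK_d$. The chain is
{\sf maximal} if every $\Phi_\Lambda$, $\Lambda\in\cP$, which is nonnegative on
$\cW_d$ vanishes on $\cW_d$.
\end{definition}

To extend a chain, one looks for a $\Phi_\Lambda$ whose restriction to $\cW_k$ is
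positive semidefinite with trace one. This is an LMI. Each solution lowers the
dimension, so a maximal chain is reached in at most $\dim\cW_0$ steps.

\begin{theorem}\label{thm:main}
Let Condition~\ref{cond} hold. Suppose that a positive pair satisfies \eqref{eq:K}
at a rate $\bar\alpha>0$, for some $H$ and some $\gamma>0$. Fix
$\alpha\in(0,\bar\alpha)$ and a chain of length $d$ at rate $\alpha$. Let $\cV$ be
its residual subspace and $\Pi$ the orthogonal projector onto $\cV^\perp$.
\begin{enumerate}[(i)]
\item There is a constant $c$ with the following property. For each $\eps\in(0,1]$
there are gains $L_1,L_2$ such that all solutions of \eqref{eq:plant} and
\eqref{eq:obs} satisfy
\begin{align}
\|He\|_2^2+\eps^{-2}\|\Pi e\|_2^2&\le c\,\eps^{-2^d}|e_0|^2+\gamma^2\|v\|_2^2,
\label{eq:main1}\\
|e(t)|^2&\le c\,\eps^{-2^d}\exp(-2\alpha(t-t_0))|e_0|^2+c\|v\|_2^2 .
\label{eq:main2}
\end{align}
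If $D_{qf}=0$ or $\cN=\{0\}$, then \eqref{eq:obs} determines $\hat q$ as a
continuous function of $(t,y,\hat\xi)$.
\item Suppose the chain is maximal, and let $H_1$ be any matrix with $n$ columns.
Consider \eqref{eq:CC} at rate $\alpha$, with $(M,H,\gamma)$ replaced by
$(M(T),H_1,\gamma_1)$. It has a solution $P\succ0$, $T\succeq0$, $L_1$, $L_2$ for
every $\gamma_1>0$ if and only if $H_1\cV=\{0\}$.
\end{enumerate}
\end{theorem}

The proof is deferred to Section~\ref{sec:proof}. By (ii), all maximal chains at
rate $\alpha$ have the same residual subspace.

\begin{remark}
Theorem~\ref{thm:main} applies whenever \cite[Theorem~1]{CC} applies with $\gamma>0$
and a regular $M$ having the signs in Condition~\ref{cond}. These requirements on
$M$ lose nothing if $D_{qf}=0$, $D_f=0$, and $f$ has a Jacobian $K$ with respect to
$q$ at one point. Indeed, \eqref{eq:CC} with $e=0$ and $v=0$ gives $M_{22}\preceq0$.
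Replace $f$ by $f-Kq$, move the linear term into the other plant data, and replace
$L_1$ by $L_1+B_fKL_2$. The multiplier becomes $M[q,p+Kq]$, whose first diagonal
block is nonnegative by \eqref{eq:iqc}. Finally, if $M_{12}p=0$ and $M_{22}p=0$,
then \eqref{eq:CC} forces $PB_fp=0$. That component of $f$ does not act on the plant
and can be deleted.
\end{remark}

\begin{remark}\label{rem:match}
Theorem~2 of \cite{CC} assumes \eqref{eq:CC} at rate $\bar\alpha$ for $H=0$ and
$v=0$, together with
\[
P(B+L_1D)=C^\top\Gamma^\top,\qquad D_q+L_2D=0,\qquad
C^\top\Gamma^\top\Gamma\,[\,D_f\ \ D\,]=0
\]
for some matrix $\Gamma$. Multiplying $Y\zeta=0$ by $e^\top C^\top\Gamma^\top\Gamma$
gives $\Gamma Ce=0$. Hence the terms in $v$ drop out of the left side of
\eqref{eq:CC} on $\cK$, and at a rate $\alpha<\bar\alpha$ we get
$S_\Lambda[\zeta]\ge2(\bar\alpha-\alpha)P[e]$ on $\cK$. If $\Lambda$ is positive,
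Lemma~\ref{lem:null} below shows that it is by itself a chain, with $d=1$ and
$\cV=\{0\}$.
\end{remark}

\subsection{Construction of the observer gains}

The next lemma recovers both gains from a solution of \eqref{eq:K}.

\begin{lemma}\label{lem:gain}
Let Condition~\ref{cond} hold, and let a positive pair satisfy \eqref{eq:K} with
$\gamma>0$. Then \eqref{eq:CC} holds with $M=M(T)$ and the gains \eqref{eq:L} below.
Suppose also that $D_{qf}p=0$ whenever $(0,p,0)\in\cK$ gives equality in
\eqref{eq:K}. Then \eqref{eq:obs} determines $\hat q$ as a continuous function of
$(t,y,\hat\xi)$.
\end{lemma}

\begin{proof}
Define $\Sigma[\zeta]=|He|^2-\gamma^2|v|^2-S_\Lambda[\zeta]$,
$R\zeta=(Pe,\ M_{11}Q\zeta+M_{12}p)$ and $U=\diag(0,M_{11})$. With $L_1$ and $L_2$
stacked in $L$, inequality \eqref{eq:CC} says that $\Psi(\zeta,LY\zeta)\le0$, where
\[
\Psi(\zeta,u)=\Sigma[\zeta]+2u^\top R\zeta+U[u].
\]
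We claim that $\inf_u\Psi(\zeta,u)<0$ for $\zeta\ne0$. If $e\ne0$, the infimum is
$-\infty$. If $e=0$, it equals $\inf_qM[q,p]-\gamma^2|v|^2$. The choice $q=0$ proves
the claim unless $v=0$ and $M_{22}p=0$. In that case $M_{12}p\neq0$ by regularity,
and we take $q=-sM_{12}p$ with a small $s>0$.

For $\delta>0$, let $U_\delta=U+\delta I\succ0$ and
$\Xi=R^\top U_\delta^{-1}R-\Sigma$. Completing the square gives
\begin{equation}\label{eq:square}
\Psi(\zeta,u)+\delta|u|^2=-\Xi[\zeta]+U_\delta[u+U_\delta^{-1}R\zeta].
\end{equation}
Thus $-\Xi[\zeta]$ decreases to $\inf_u\Psi(\zeta,u)$ as $\delta\downarrow0$. The
open sets $\{\zeta:\Xi[\zeta]>0\}$ increase and cover the unit sphere, so we can fix
$\delta$ with $\Xi\succ0$. Set
\begin{equation}\label{eq:L}
L=-U_\delta^{-1}R\,\Xi^{-1}Y^\top(Y\Xi^{-1}Y^\top)^+ .
\end{equation}
Given $\zeta$, let $\zeta_1=\Xi^{-1}Y^\top(Y\Xi^{-1}Y^\top)^+Y\zeta$ and
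$\zeta_2=\zeta-\zeta_1$. Then $\zeta_2\in\cK$, $\zeta_2^\top\Xi\zeta_1=0$ and
$LY\zeta=-U_\delta^{-1}R\zeta_1$. By \eqref{eq:square} and \eqref{eq:K},
\begin{equation}\label{eq:saddle}
\Psi(\zeta,LY\zeta)\le-\Xi[\zeta_1]-\Xi[\zeta_2]+U_\delta^{-1}[R\zeta_2]
=-\Xi[\zeta_1]+\Sigma[\zeta_2]\le0 .
\end{equation}
This proves \eqref{eq:CC}.

With $J=D_{qf}+L_2D_f$, the equation for $\hat q$ has the form
$\hat q-Jf(t,y,\hat q)=r(t,y,\hat\xi)$, where $r$ is continuous. Taking
$\zeta=(0,p,0)$ in \eqref{eq:saddle} shows that $\psi[p]:=-M[Jp,p]$ is nonnegative.
If $\psi[p]=0$, then $\zeta_1=0$ and $\Sigma[\zeta]=0$. Hence $D_fp=0$ and, by
hypothesis, $Jp=0$. It follows that $M_{22}p=0$, and then $\psi p=0$ gives
$J^\top M_{12}p=0$. Consequently, for all $p$,
\begin{equation}\label{eq:psi}
|Jp|+|J^\top(M_{11}J+M_{12})p|\le c\,\psi[p]^{1/2}.
\end{equation}
Fix $(t,y)$, let $q-q'\in\range J$, and let $p=f(t,y,q)-f(t,y,q')$. Write
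$q-q'-Jp=Ja$ with $|a|\le c|Ja|$. By \eqref{eq:iqc} and \eqref{eq:psi},
\[
0\le M[Jp+Ja,p]\le-\psi[p]+c|a|\,\psi[p]^{1/2}+c|a|^2 .
\]
So $\psi[p]\le c|a|^2$, and $|q-q'|\le c|q-q'-Jp|$. The continuous map
$q\mapsto q-Jf(t,y,q)$ therefore sends each translate of $\range J$ injectively onto
a closed subset of itself. By invariance of domain, this subset is also open, and so
it is the whole translate. Thus $(t,y,q)\mapsto(t,y,q-Jf(t,y,q))$ is a continuous
bijection of a Euclidean space. Invariance of domain shows that its inverse is
continuous.
\end{proof}

\begin{remark}\label{rem:exist}
Under both hypotheses of Lemma~\ref{lem:gain}, the observer has a Carath\'eodory
solution whenever $y$ is locally bounded. By \eqref{eq:int}, the solution exists as
long as the plant trajectory does. It is unique, because the difference of two
solutions satisfies \eqref{eq:diss} with $v=0$. If no nonzero $(0,p,0)\in\cK$ gives
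equality in \eqref{eq:K}, then $\psi\succ0$, and \eqref{eq:iqc} gives
$|p|\le c|q-q'-Jp|$ for all $q,q'$. The right side of the error equation is then
Lipschitz in $e$ and bounded by $c(|e|+|v|)$, so no assumption on $y$ is needed.
\end{remark}

\subsection{The cost of an arbitrarily small error}

By \eqref{eq:main1}, the output $\Pi e$ can be given any small level $\eps$ with
$\beta=O(\eps^{1-2^{d-1}})$. For $d=1$, the coefficient $\beta$ stays bounded. For
longer chains, its growth cannot in general be reduced by any estimator.

\begin{theorem}\label{thm:sharp}
For each $d\ge2$ there are a four-state plant with a time-varying, globally
Lipschitz $f$, a chain of length $d$ as in Theorem~\ref{thm:main}, and a constant
$c>0$ with the following property. If $\eps$ is small and a causal estimator
satisfies
\begin{equation}\label{eq:any}
\|\Pi e\|_2\le\beta|e_0|+\eps\|v\|_2
\end{equation}
for all initial times and trajectories, then $\beta\ge c\,\eps^{1-2^{d-1}}$.
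\end{theorem}

\begin{proof}
Let $m=d-1$. The plant has state $(a,s_1,s_2,b)$ and $q=a$. Its nonlinearity
consists of $m$ blocks $f_k(t,a)=(u_k,r_k)\in\R^2$. With $r_0=s_1$, the equations are
\begin{gather*}
\dot a=-a+v,\qquad \dot s_1=-s_1+s_2,\qquad \dot s_2=-s_2,\qquad \dot b=-b+r_m,\\
y_k=u_k-a+r_{k-1}\qquad(k=1,\dots,m).
\end{gather*}
Let $\rho_0:\R\to(0,1]$ be continuous and equal to $2^{-j}$ on $[2j,2j+1]$ for
$j=0,1,\dots$. Define
\[
\rho_k=\sqrt{\rho_{k-1}(2-\rho_{k-1})},\qquad
f_k(t,a)=\big((1-\rho_{k-1}(t))a,\ \rho_k(t)a\big).
\]
Then $\sqrt{\rho_{k-1}}\le\rho_k\le1$, and each $f_k$ has Lipschitz constant one.
Condition~\ref{cond} holds with $M(T)[q,p]=\sum_kT_{kk}(q^2-u_k^2-r_k^2)$. Here and
below, the components of $\zeta$ carry the names of the plant variables.

Take $\alpha=1/2$. For $P[e]=(2m+1)a^2+s_1^2+2s_2^2+b^2$ and $T=2I$,
\[
S_\Lambda[\zeta]=a^2-2(2m+1)av+(s_1-s_2)^2+s_2^2+b^2-2br_m+2\sum_{k=1}^m(u_k^2+r_k^2).
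\]
Adding a large multiple of $v^2$ makes this form positive definite. So the
hypotheses of Theorem~\ref{thm:main} hold with some $\bar\alpha>1/2$, and
$\cN=\{0\}$. Let $I_k$ be the diagonal matrix whose only nonzero entry is a one in
position $k$. The following pairs form a chain:
\[
\begin{array}{c|c|c|c}
\text{step}&P[e]&T&S_\Lambda\text{ on the preceding subspace}\\ \hline
1&s_1^2+2s_2^2&0&(s_1-s_2)^2+s_2^2\\
k+1\ \ (1\le k<m)&0&I_k&r_k^2\\
m+1&b^2&2I_m&(b-r_m)^2+r_m^2
\end{array}
\]
Indeed, on $\cK_k$ we have $r_{k-1}=0$, and so $y_k=0$ gives $u_k=a$. The residual
subspace is the $a$-axis. In particular, $|\Pi e|$ is at least the error in $b$.

Now let $t_0=2j$, $\delta=2^{-j}$ and $\tau=t-t_0\in[0,1]$. The signals
\[
v=\exp(-\tau),\quad a=\tau\exp(-\tau),\quad s_2=\delta v,\quad s_1=\delta a,\quad
b=\tfrac12\rho_m\tau^2\exp(-\tau)
\]
form a trajectory with $y=0$, $|\xi(t_0)|=\delta$ and $\|v\|_2\le1$. So do their
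negatives. An estimator started at zero returns the same signal in both cases. In
one of them, therefore, $\|\Pi e\|_2\ge\|b\|_2\ge c_0\delta^{2^{-m}}$, where $c_0$ is
the $\mathcal L_2$ norm of $\frac12\tau^2\exp(-\tau)$ on $[0,1]$. By \eqref{eq:any},
\[
c_0\delta^{2^{-m}}\le\beta\delta+\eps .
\]
For $\eps\le c_0/2$, put $\delta_*=(2\eps/c_0)^{2^m}$ and choose $j$ so that
$\delta_*\le\delta<2\delta_*$. The left side is then at least $2\eps$. Hence
$\beta\ge\eps/(2\delta_*)=c\,\eps^{1-2^m}$.
\end{proof}

\section{Lipschitz nonlinearities}\label{sec:lip}

Part (ii) of Theorem~\ref{thm:main} concerns what inequality \eqref{eq:CC} can
certify. We now give classes of plants for which that inequality loses nothing, as
far as fast and accurate estimation is concerned.

In this section $D_{qf}=0$ and $D_q=0$. The nonlinearity has blocks $f_j(t,y,q_j)$
of arbitrary dimensions, where $q_j=C_j\xi$ and $j=1,\dots,m$. We set the known terms
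$g_\xi,g_q,g_y$ to zero; they do not affect \eqref{eq:CC} or its consequences. Fix
$\kappa_1,\dots,\kappa_m\in(0,\infty]$, \emph{at most two of which are finite}. Let
$\cF$ be the class of continuous $f$ for which each $f_j$ is Lipschitz in $q_j$,
uniformly in $(t,y)$, with some constant $\ell_j<\kappa_j$. The model in \cite{CC}
has two blocks, one for the physical plant and one for the input model, so each of
them may be given a bound. Put
\begin{equation}\label{eq:diagM}
M(T)[q,p]=\sum_jT_{jj}\big(\ell_j^2|q_j|^2-|p_j|^2\big),\qquad
\Theta_j[\zeta]=\ell_j^2|C_je|^2-|p_j|^2 .
\end{equation}

We need two standard facts. The first is Dines' theorem \cite{Din}: the image of a
finite-dimensional real vector space under a pair of quadratic forms is a convex
cone. The second follows from the separating hyperplane theorem.
\begin{itemize}
\item[(S)] Let $\mathcal X$ be a linear space of symmetric matrices. If
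$X_0+\mathcal X$ contains no positive definite matrix, then some nonzero $Z\succeq0$
in $\mathcal X^\perp$ has $\tr(ZX_0)\le0$. In particular, if $\mathcal X$ contains no
nonzero positive semidefinite matrix, then $\mathcal X^\perp$ contains a positive
definite one.
\end{itemize}
The following lemma turns a separating matrix into a trajectory of a plant in the
class.

\begin{lemma}\label{lem:real}
Let $0\le\ell_j<\kappa_j$ for all $j$. Suppose $Z\succeq0$ has range in $\cK$,
$EZ\ne0$, $\tr(Z\Theta_j)\ge0$ for all $j$, and
\begin{equation}\label{eq:ZP}
Z_P:=FZE^\top+EZF^\top+2\alpha EZE^\top\succeq0 .
\end{equation}
Then there is an $f\in\cF$, linear in $q$, for which the plant has a trajectory on
some interval with $y\equiv0$ and $\xi\not\equiv0$.
\end{lemma}

\begin{proof}
Let $\cU=\range(ZE^\top)\subset\cK$, so that $E\cU\ne\{0\}$. If $x\perp E\cU$, then
$ZE^\top x=0$, and hence $Z_P[x]=0$. Since $Z_P\succeq0$, this gives
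$EZF^\top x=Z_Px=0$, that is, $x\perp F\cU$. Thus $F\cU\subset E\cU$, and there is a
linear map $G:\cU\to\cU$ with $EG=F$ on $\cU$.

The matrix $Z_1=ZE^\top(EZE^\top)^+EZ$ has range $\cU$ and satisfies
$0\preceq Z_1\preceq Z$ and $E(Z-Z_1)=0$. Since $\Theta_j$ is nonpositive on
$\ker E$, we have $\tr(Z_1\Theta_j)\ge0$. Call $j$ active if $C_jE\cU\ne\{0\}$. If
$j$ is not active, the last inequality shows that $p_j$ vanishes on $\cU$. If $j$ is
active, choose $\ell_j'\in(\ell_j,\kappa_j)$ and let $\Theta_j'$ be the corresponding
form. Then $\tr(Z_1\Theta_j')>0$.

Write $Z_1=\sum_iw_iw_i^\top$ with $w_i\in\cU$. By Dines' theorem, one vector
$w\in\cU$ satisfies $\Theta_j'[w]=\sum_i\Theta_j'[w_i]>0$ for all active $j$ with
$\kappa_j<\infty$, since there are at most two such $j$. After a small perturbation
within $\cU$, we also have $Ew\ne0$, and $C_jEw\ne0$ for every active $j$.

Let $\zeta(t)=\exp(tG)w=(e(t),p(t),v(t))$ and $q_j(t)=C_je(t)$. The properties of $w$
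just listed persist on some interval $[0,t_1]$. On this interval, define
$K_j(t)=p_j(t)q_j(t)^\top/|q_j(t)|^2$ for active $j$, and $K_j=0$ otherwise. Extend
$K_j$ continuously by constants. Then $\sup_t\|K_j(t)\|<\kappa_j$, so
$f_j=K_j(t)q_j$ defines a member of $\cF$. Finally, $p_j=K_jq_j$, $\dot e=F\zeta$ and
$Y\zeta=0$. Hence $\xi=e$ is the required trajectory.
\end{proof}

\begin{theorem}\label{thm:lip}
Under the assumptions of this section, the following are equivalent.
\begin{enumerate}[(a)]
\item For each $f\in\cF$, two trajectories with the same output on an interval of
positive length have the same state on that interval, whatever their unknown inputs.
\item For each $f\in\cF$ and all $\alpha,\gamma>0$, inequality \eqref{eq:CC} with
$H=I$ holds for some $P\succ0$, $L_1$, $L_2$ and some incremental multiplier matrix
for $f$.
\item For each $f\in\cF$ and $\eps>0$, some causal estimator satisfies
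\[
|e(t)|\le\eps\big(|e_0|+\|v\|_2\big)\qquad\text{for all }t\ge t_0+\eps .
\]
\end{enumerate}
When they hold, the multiplier in (b) can be taken of the form \eqref{eq:diagM}, and
the estimator in (c) of the form \eqref{eq:obs}. The gains depend on $f$ only through
$\ell_1,\dots,\ell_m$.
\end{theorem}

\begin{proof}
\emph{(a) implies (b).} Fix $\alpha$, $\gamma$ and the $\ell_j$. We claim that some
pair $\Lambda$ makes
\[
\diag\big(S_\Lambda+\gamma^2|v|^2-|e|^2,\ \ P-I,\ \ T\big)
\]
positive definite on $\cK\times\R^n\times\R^m$. Otherwise, take the diagonal blocks
$Z,Z_P,Z_T$ of the matrix supplied by (S). They are positive semidefinite and not all
zero, and $\range Z\subset\cK$. Orthogonality for all $P$ and $T$ says that $Z_P$ is
given by \eqref{eq:ZP} and that $Z_T=\diag(\tr(Z\Theta_j))$. The inequality in (S)
says that
\[
\gamma^2\tr Z_{vv}\le\tr(EZE^\top)+\tr Z_P,
\]
where $Z_{vv}$ is the diagonal block of $Z$ belonging to $v$. A plant with linear $f$
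has the zero trajectory, so (a) and Lemma~\ref{lem:real} force $EZ=0$. Then $Z_P=0$
and $Z_{vv}=0$. Also $0\le\tr(Z\Theta_j)=-\tr Z_{p_jp_j}$ for each $j$. Hence $Z=0$
and $Z_T=0$, a contradiction. This proves the claim, and Lemma~\ref{lem:gain}
gives (b).

\emph{(a) implies (c).} Let $\varphi(\alpha)$ be the infimum of $\|P\|$ over the
solutions of \eqref{eq:K} with $H=I$, $\gamma=1/\alpha$, $P\succ I$ and $T\succ0$.
By the claim, $\varphi$ is finite on $(0,\infty)$. By the Tarski--Seidenberg theorem,
it is semialgebraic. A semialgebraic function on a half-line is eventually bounded by
a power of its argument \cite[Section~2.6]{BCR}. So there is a $k$ such that we may
take $\|P\|\le\alpha^{2k}$ for all large $\alpha$. By Lemma~\ref{lem:gain} and
Remark~\ref{rem:exist}, the corresponding observer is a causal estimator, and
\eqref{eq:int} gives
\[
|e(t)|\le\alpha^k\exp(-\alpha(t-t_0))|e_0|+\alpha^{-1}\|v\|_2 .
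\]
Taking $\alpha$ large proves (c).

\emph{(b) implies (a).} Let $\zeta=(e,p,v)$ be the difference of two trajectories
with the same output on $[t_0,t_1]$. Then $\zeta\in\cK$, $\dot e=F\zeta$ and
$M[Q\zeta,p]\ge0$ almost everywhere, so \eqref{eq:diss} holds with $H=I$. Multiply it
by $\chi=(t-t_0)(t_1-t)$ and integrate by parts to obtain
\[
\tr\big(P(2\alpha X-X')\big)+\int\chi|e|^2\le\gamma^2\int\chi|v|^2,\qquad
X=\int\chi\,ee^\top,\quad X'=\int\dot\chi\,ee^\top .
\]
Since $X\succeq0$ and $\ker X\subset\ker X'$, we can fix $\alpha$ with
$2\alpha X\succeq X'$. The trace is then nonnegative for every $P\succ0$. Letting
$\gamma\to0$ gives $e\equiv0$.

\emph{(c) implies (a).} Started from the same estimate, a causal estimator returns
the same $\hat\xi(t)$, $t\in(t_0,t_1]$, for both trajectories. The difference of
their states at $t$ is therefore $O(\eps)$ as $\eps\to0$, and so it is zero.
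\end{proof}

\begin{remark}
With three finite bounds, the multipliers \eqref{eq:diagM} no longer suffice. Take
three scalar blocks with $\kappa_j=1$, and
\[
\dot\xi=v,\qquad q=\xi,\qquad y=\xi-\Omega f,\qquad
\Omega=\begin{bmatrix}0&1&-1\\-1&0&1\\1&-1&0\end{bmatrix}.
\]
For $\Delta=\diag(\delta_1,\delta_2,\delta_3)$ with $|\delta_j|<1$, we have
$\det(I-\Omega\Delta)=1+\delta_1\delta_2+\delta_2\delta_3+\delta_3\delta_1>0$. Hence
(a) holds. Now sum $S_\Lambda[(\Omega p,p,0)]$ over an orthonormal basis of the plane
$p_1+p_2+p_3=0$. The sum is
$-2\alpha\tr(\Omega^\top P\Omega)-\sum_jT_{jj}(2\ell_j^2-2/3)$. If all
$\ell_j\ge1/\sqrt3$, it is negative, and \eqref{eq:K} fails at every level.
\end{remark}

\subsection{Connection to high-gain observers}

Consider the triangular plant $\dot x_i=x_{i+1}+f_i(t,x_1,\dots,x_i)$, $1\le i\le m$,
with $y=x_1$, unknown input $x_{m+1}=w$, and input model $w^{(k)}=v$, $k\ge1$. The
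output determines $x_2,\dots,x_m$, $w$ and the derivatives of $w$ in turn. So (a)
holds with all $\kappa_j=\infty$, and Theorem~\ref{thm:lip} recovers the existence of
arbitrarily fast observers for this classical form \cite{GHO}. The theorem itself
needs no normal form and allows any number of outputs. It also allows $f$ to enter
the measurement, and covers plants which are observable only because of the bounds
$\kappa_j$.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We begin with two lemmas. Throughout, $\Lambda_0$ is the base pair used to
define $\cN$.

\begin{lemma}\label{lem:null}
Suppose $P\succeq0$, $T\succeq0$, and $S_\Lambda[\zeta]+\mu'|v|^2\ge0$ on $\cK$ for
some $\mu'\ge0$. Then $\Lambda\in\cP$.
\end{lemma}

\begin{proof}
Regularity is an open condition, so $\Lambda_0+s\Lambda$ is a base pair for small
$s>0$. Its form \eqref{eq:base} is $\bar S+s(S_\Lambda+\mu'|v|^2)$, a sum of two
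forms which are nonnegative on $\cK$. The null space of the sum is the intersection
of their null spaces. Since $\dim\cN$ is minimal, $\cN$ lies in the null space of the
second form. As $v=0$ on $\cN$, this means that $\Lambda\in\cP$.
\end{proof}

\begin{lemma}\label{lem:chain}
Given a chain of length $d$, there is a constant $c$ such that, for each
$\delta\in(0,1]$, some $\Lambda(\delta)\in\cP$ satisfies
$\|\Lambda(\delta)\|\le c\,\delta^{1-2^{d-1}}$ and
\[
\Phi_{\Lambda(\delta)}[w]+\delta|w|^2\ge\dist(w,\cW_d)^2\qquad\text{for all }w\in\cW_0 .
\]
\end{lemma}

\begin{proof}
Scale each $\Lambda_k$ so that $\Phi_{\Lambda_k}[a]\ge\dist(a,\cW_k)^2$ for
$a\in\cW_{k-1}$. We use induction on $d$. For $d=1$, take $\Lambda(\delta)=\Lambda_1$.

For $d\ge2$, write $w=a+b$ with $a\in\cW_{d-1}$ and $b\perp\cW_{d-1}$. Then
$\dist(w,\cW_d)^2=\dist(a,\cW_d)^2+|b|^2$. Let $\nu$ be the norm of
$\Phi_{\Lambda_d}$, and let $\sigma=1+\nu+2\nu^2$. We have
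\begin{align*}
\Phi_{\Lambda_d}[w]&\ge\dist(a,\cW_d)^2-2\nu|a||b|-\nu|b|^2\\
&\ge\dist(w,\cW_d)^2-\frac\delta2|w|^2-\frac\sigma\delta|b|^2 .
\end{align*}
Apply the induction hypothesis to the first $d-1$ pairs with
$\delta'=\delta^2/(2\sigma)$. It gives $\Lambda'\in\cP$ with
$\Phi_{\Lambda'}[w]\ge|b|^2-\delta'|w|^2$. Then
$\Lambda(\delta)=\Lambda_d+(\sigma/\delta)\Lambda'$ satisfies the required
inequality, and its norm is at most
$c\,\delta^{-1}(\delta^2)^{1-2^{d-2}}=c\,\delta^{1-2^{d-1}}$.
\end{proof}

\subsection{Proof of part (i)}

Let $\bar\Lambda=(\bar P,\bar T)$ be the positive pair in the hypothesis. At rate
$\alpha$,
\[
S_{\bar\Lambda}[\zeta]+\gamma^2|v|^2\ge|He|^2+2(\bar\alpha-\alpha)\bar P[e]
\qquad\text{on }\cK .
\]
Fix $s\in(0,1)$ with $sH^\top H\preceq2(1-s)(\bar\alpha-\alpha)\bar P$, and put
$\Lambda_*=(P_*,T_*)=(1-s)\bar\Lambda$. Then
\begin{equation}\label{eq:slack}
S_{\Lambda_*}[\zeta]+(1-s)\gamma^2|v|^2\ge|He|^2\qquad\text{on }\cK .
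\end{equation}

The form $\diag(\bar S,P_0,T_0)$ is positive definite on $\cW_0$. Scale
$(\Lambda_0,\mu)$ so that this form is at least $2|w|^2$ and $\mu\ge\gamma^2$. Given
$\eps\in(0,1]$, let
\[
\delta=\frac{s\gamma^2\eps^2}{2\mu},\qquad
\Lambda'=(P',T')=\Lambda(\delta)+\delta\Lambda_0 .
\]
By Lemma~\ref{lem:chain}, the form $\diag(S_{\Lambda'}+\delta\mu|v|^2,P',T')$ is at
least $\dist(w,\cW_d)^2+\delta|w|^2$ on $\cW_0$. In particular, $P'\succ0$ and
$T'\succ0$. Taking $w=(\zeta,0,0)$ and using $\dist(\zeta,\cK_d)\ge|\Pi e|$, we get
\begin{equation}\label{eq:small}
S_{\Lambda'}[\zeta]+\delta\mu|v|^2\ge|\Pi e|^2+\delta\dist(\zeta,\cN)^2
\end{equation}
for $\zeta\in\cK_0$. Lemma~\ref{lem:null} gives $\Lambda_0\in\cP$, so
$\Lambda'\in\cP$. Hence no term of \eqref{eq:small} changes when an element of $\cN$
is added to $\zeta$, and \eqref{eq:small} holds on all of $\cK$.

The matrix $M(T_*+\theta T')$ is regular at $\theta=0$. Regularity means that the
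last block column has a nonzero maximal minor, and such a minor is a polynomial in
$\theta$. So we can choose $\theta\in[\eps^{-2},2\eps^{-2}]$ for which
$\Lambda=(P,T)=\Lambda_*+\theta\Lambda'$ is positive. Since
$\theta\delta\mu\le s\gamma^2$, inequalities \eqref{eq:slack} and \eqref{eq:small}
give
\begin{equation}\label{eq:final}
S_\Lambda[\zeta]+\gamma^2|v|^2\ge|He|^2+\eps^{-2}|\Pi e|^2\qquad\text{on }\cK,
\end{equation}
with equality only on $\cN$. Moreover,
\[
P\succeq P_*\succ0,\qquad
\|P\|\le c+c\,\eps^{-2}(\eps^2)^{1-2^{d-1}}\le c\,\eps^{-2^d}.
\]
Apply Lemma~\ref{lem:gain} to \eqref{eq:final}, with $H$ and $\eps^{-1}\Pi$ stacked
as the performance matrix. Then \eqref{eq:int} gives \eqref{eq:main1} and
\eqref{eq:main2}. If $D_{qf}=0$ or $\cN=\{0\}$, the second part of that lemma also
applies. \qed

\subsection{Proof of part (ii)}

Suppose $H_1\cV=\{0\}$. Then $|H_1e|\le h|\Pi e|$ for some $h>0$. Multiply the
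instance of \eqref{eq:CC} obtained in part (i) by $h^2\eps^2$. The result implies
\eqref{eq:CC} for $H_1$ at level $h\gamma\eps$, and $\eps$ is arbitrary.

Suppose now that $H_1\cV\ne\{0\}$. The restrictions of the forms $\Phi_\Lambda$,
$\Lambda\in\cP$, to $\cW_d$ make up a linear space. Since the chain is maximal, this
space has no nonzero positive semidefinite element. By (S), some positive
semidefinite matrix with range $\cW_d$ is orthogonal to all these forms. Its diagonal
blocks $Z,Z_P,Z_T$ are positive semidefinite, $\range Z=\cK_d$, and
\[
\tr(ZS_\Lambda)+\tr(Z_PP)+\tr(Z_TT)=0\qquad\text{for all }\Lambda\in\cP .
\]
Let $P\succ0$, $T\succeq0$, $L_1$, $L_2$ solve \eqref{eq:CC} for $(H_1,\gamma_1)$.
Then \eqref{eq:K} holds for $(H_1,\gamma_1)$, and $\Lambda\in\cP$ by
Lemma~\ref{lem:null}. Hence $\tr(ZS_\Lambda)\le0$. Pairing \eqref{eq:K} with $Z$
gives
\[
\gamma_1^2\tr Z_{vv}\ge\tr\big(H_1EZE^\top H_1^\top\big).
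\]
The right side is positive, because $H_1E\cK_d\ne\{0\}$. The matrix $Z$ does not
depend on the solution, so $\gamma_1$ cannot be arbitrarily small. \qed

\section{Example}

We return to the magnetic bearing model of \cite[Section~6]{CC}:
\[
\dot x_1=x_2+w_1,\quad \dot x_2=x_3+x_3|x_3|,\quad \dot x_3=w_2,\quad \dot w=v,\qquad
y=(x_1+0.1w_1,\ x_2).
\]
The nonlinearity $f(q)=q|q|$, with $q=x_3$, is monotone and not globally Lipschitz.
We use $M(T)[q,p]=2Tqp$. With a fixed $L_2$, the design in \cite{CC} attains
$\gamma^2=0.08$ for the error in $w$, at rate $0.71$. The matching condition in
Remark~\ref{rem:match} would give $B^\top PB=\Gamma CB$. This is impossible, because
$\rank B=2$ and $\rank CB=1$.

Nevertheless, the whole augmented state can be estimated at any positive level. Give
the components of $e$ the names of the plant variables. Then $\cK$ is defined by
$x_2=0$ and $w_1=-10x_1$. For $0<\eps\le1/4$, take $\alpha=1$, $T=10\eps^{-2}$ and
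\[
P[e]=6x_1^2+(x_1+0.1w_1)^2+101\eps^{-3}x_2^2-2Tx_2x_3+\eps^{-1}x_3^2
+\eps\,(w_2-\eps^{-1}x_3)^2 .
\]
This form is positive definite, since $101\eps^{-4}>T^2$. On $\cK$ the terms in $p$
cancel, and
\[
S_\Lambda[\zeta]=108x_1^2+(2T-4\eps^{-1})x_3^2+(4-4\eps^{-1})x_3w_2+(2-2\eps)w_2^2
+2x_3v_2-2\eps w_2v_2 .
\]
The three cross terms are bounded in absolute value by
\[
16\eps^{-2}x_3^2+\tfrac14w_2^2,\qquad \eps^{-2}x_3^2+\eps^2v_2^2,\qquad
\tfrac14w_2^2+4\eps^2v_2^2,
\]
respectively. Therefore, on $\cK$,
\[
S_\Lambda[\zeta]+5\eps^2|v|^2\ge108x_1^2+2\eps^{-2}x_3^2+w_2^2\ge|e|^2 .
\]
So \eqref{eq:K} holds with $H=I$ and $\gamma=\sqrt5\,\eps$, and \eqref{eq:L} supplies
the gains. By Theorem~\ref{thm:main}(ii), every maximal chain at a rate in $(0,1)$
has $\cV=\{0\}$.

\section{Conclusions}

For multipliers with the stated sign and rank properties, a finite chain of LMIs
identifies the outputs for which the inequality of \cite{CC} certifies arbitrarily
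small $\mathcal L_2$ gain. One observer makes the gain to all of them small and keeps
the original performance level. The exponent which governs its dependence on the
initial error is optimal over all causal estimators in the worst case, although
particular plants may do better. For the Lipschitz classes of Section~\ref{sec:lip},
the inequality delivers arbitrarily fast and accurate estimation throughout the class
exactly when such estimation is possible at all.

\end{document}
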